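# Randomized breakpoint search and faster strongly polynomial algorithms for separable convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm that solves the minimum cost flow problem with separable convex quadratic costs exactly in $O(N^2M\log^3N)$ expected arithmetic operations, on any network with $N$ nodes, $M$ arcs and no parallel arcs. The best previous strongly polynomial bound known to us is Végh's deterministic $O(M^4\log M)$. On dense networks the count falls from $O(N^8\log N)$ to $O(N^4\log^2N)$, within a logarithmic factor of the classical bounds for linear costs. The same method solves separable convex quadratic programs with $n$ bounded variables and $m$ equations, whose coefficients are integers of absolute value at most $\alpha$, in $n\cdot\mathrm{poly}(m,\log\alpha,\log n)$ expected operations. Both results come from a search over breakpoints in which the pivot is a random basis.

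*Keywords:* Quadratic programming; Minimum cost flow; Strongly polynomial algorithms; Breakpoint search; Random spanning trees

## 1. Introduction

This paper concerns the price of replacing linear costs by convex quadratic costs when an exact solution is required in strongly polynomial time. We count arithmetic operations and comparisons. An algorithm is strongly polynomial if this count is polynomial in the dimensions of the problem and all numbers produced have polynomial encoding length. Our algorithms use random bits. Their answers are always exact, and their operation counts hold in expectation on every input.

The early strongly polynomial algorithms for quadratic costs were fast but specialized. Brucker [6] solved the problem with one equation in linear time. Cosares and Hochbaum [10] treated transportation problems with a fixed number of sources. Megiddo and Tamir [20] obtained linear time for any fixed number of equations, with a constant that grows at least exponentially in that number. Tamir [22] treated series-parallel networks.

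Hochbaum and Hong [17] gave fast algorithms for allocation problems over submodular constraints. The most general of these, (*Network*), has quadratic costs only on the arcs entering the sink, and takes $O(NM\log(N^2/M))$ operations. They asked whether the problem remains strongly polynomial when every arc has a quadratic cost. They also pointed out that Tardos's theorem on combinatorial linear programs [23] had no quadratic counterpart.

Both questions have since been answered. Végh [24] solved the flow problem in $O(M^4\log M)$ operations. Cui, Li and Miao [11] extended Tardos's theorem to separable convex quadratic objectives. These algorithms are much slower than those for the special cases. For flows, they are also much slower than the algorithms for linear costs of Galil and Tardos [13] and Orlin [21], which take $O(N^2(M+N\log N)\log N)$ and $O(M(M+N\log N)\log N)$ operations, respectively. The almost linear time algorithm of [8] does not close this gap, since its running time depends on the magnitude of the data and on the required accuracy.

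Our main results are the following.

1. On a network without parallel arcs, the separable convex quadratic cost flow problem is solvable in
$$O\bigl(N^2M\log(N^2/M)\log(M/N)\log N\bigr)$$
expected operations (Theorem 4.1). This is $O(N\log^2N)$ times the bound of [17] for (*Network*). With integer bounds and demands, and a rounding operation, the same bound holds for integer flows.
2. A separable convex quadratic program with $n$ bounded variables and $m$ equations, whose coefficients are integers of absolute value at most $\alpha$, is solvable in $n\cdot\mathrm{poly}(m,\log\alpha,\log n)$ expected operations (Theorem 5.2). We know of no earlier bound for this class that is independent of the other data, nearly linear in $n$, and polynomial in $m$.

The starting point is the algorithm for simple resource allocation in [6, 17]. There each variable contributes two breakpoints, and a test at the median locates the optimal multiplier relative to half of them. With $m$ multipliers, a breakpoint becomes a hyperplane. We take as pivot a random *basis* of the unresolved breakpoints, which in a network is a uniformly random spanning forest. A round may resolve only one breakpoint, but with probability at least $1/2$ it halves the weighted number of bases, lowers the rank, or finishes. A network therefore needs $O(N\log(M/N))$ rounds in expectation.

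A round computes a trial point, measures its error, and solves a problem of low precision at the scale of that error. This pattern is due to Végh [24] and is also used in [11]. It descends from Tardos's variable fixing [23] and the proximity arguments of Hochbaum and Shanthikumar [18]. In [11, 24] progress is counted one variable at a time. We work with the multipliers and add two ingredients. One is the random basis. The other is a procedure that estimates the error with an expected logarithmic number of minimum cuts; its use of sampling follows ideas of Clarkson [9] and Chan [7].

Section 2 contains the formulations and a proximity lemma. Section 3 describes the search in terms of a few subproblems. Section 4 implements these subproblems for networks, and Section 5 for general integer matrices.

## 2. Formulations and preliminaries

### 2.1. Formulations

The general problem is

$$(QP)\qquad \min\Bigl\{\sum_{j=1}^n c_j(x_j)\ \Bigm|\ Ax=d,\ l\le x\le u\Bigr\},\qquad c_j(x)=a_jx+\tfrac12b_jx^2 .$$

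The data are rational, $b\ge0$, and the bounds $l\le u$ are finite. The matrix $A$ is an integer $m\times n$ matrix of rank $m\geq 1$ with columns $A_j$. We are given an integer $\kappa\ge1$ that bounds the absolute values of its $m\times m$ minors. Logarithms in complexity bounds are taken to be at least 1.

The problem (*Flow*) is the case in which $A$ is the node–arc incidence matrix of a connected network without loops, with the row of one root node deleted. An arc has entry $+1$ at its head and $-1$ at its tail. Here $m=N-1$, $n=M$ and $\kappa=1$. Disconnected networks are solved one component at a time.

For $y\in\mathbb R^m$ write
$$\tau_j(y)=A_j^{\mathsf T}y,\qquad \|y\|=\max_j|\tau_j(y)|.$$
This is a norm. In a network, $\tau_j(y)$ is the potential difference across arc $j$.

Call $y$ *elementary* if $y$ or $-y$ is the vector of cofactors of $m-1$ linearly independent columns. For such $y$, every $\tau_j(y)$ is an integer of absolute value at most $\kappa$. Say that $y$ *conforms* to $z$ if $\tau_j(y)\tau_j(z)>0$ whenever $\tau_j(y)\ne0$. The vectors conforming to $z$ form a pointed cone whose extreme rays are spanned by elementary vectors. By Carathéodory's theorem,

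$$z=\sum_{i=1}^{k}\lambda_iy^i,\qquad k\le m,\quad \lambda_i>0,\quad y^i\text{ elementary and conforming to }z. \tag{2.1}$$

We shall often test whether $Ax=d$ has a solution in a box $\underline x\le x\le\overline x$, some of whose bounds may be infinite. Say that $y$ *uses* the upper bound of $j$ if $\tau_j(y)>0$, and the lower bound if $\tau_j(y)<0$. The *deficit* of $y$ is

$$D(y)=d^{\mathsf T}y-\sum_{\tau_j(y)>0}\tau_j(y)\overline x_j-\sum_{\tau_j(y)<0}\tau_j(y)\underline x_j .$$

It equals $-\infty$ if $y$ uses an infinite bound. By Farkas's lemma, the box contains a solution if and only if no deficit is positive. Since $D$ is additive over (2.1), it suffices to check elementary vectors.

A *test set* is a finite set $V\subset\mathbb R^m$ that contains $0$ and a positive multiple of every elementary vector, and satisfies

$$1/\kappa\le|\tau_j(y)|\le1\qquad\text{whenever }y\in V\text{ and }\tau_j(y)\ne0. \tag{2.2}$$

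We fix a test set, to be specified in Sections 4 and 5. The *cut problem* for a box is to maximize $D$ over $V$. One cut problem decides whether (*QP*) is feasible, and from now on we assume that it is.

### 2.2. Multipliers and breakpoints

Let $\psi_j(t)=\max\{tx-c_j(x)\mid l_j\le x\le u_j\}$. The set of maximizers is the subdifferential $\partial\psi_j(t)=[g_j^-(t),g_j^+(t)]$, and $g_j^+(t)\le g_j^-(t')$ for $t<t'$.

Variable $j$ has two *breakpoints*, $a_j+b_jl_j$ and $a_j+b_ju_j$. The maximizer is $l_j$ below the first, $u_j$ above the second, and $(t-a_j)/b_j$ strictly between them. We write a breakpoint as $(j,\beta)$. When $b_j=0$ the two values coincide, and we keep two labeled copies.

The Kuhn–Tucker conditions say that $x$ is optimal if and only if, for some $\pi$,

$$Ax=d,\qquad x_j\in\partial\psi_j(\tau_j(\pi))\quad\text{for all }j. \tag{2.3}$$

The vectors $\pi$ occurring in (2.3) are the minimizers of
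$$\Psi(\pi)=\sum_j\psi_j(\tau_j(\pi))-d^{\mathsf T}\pi .$$

Call $\delta\ge0$ *admissible* for $\pi$ if $Ax=d$ has a solution in the box

$$g_j^-(\tau_j(\pi)-\delta)\le x_j\le g_j^+(\tau_j(\pi)+\delta),\qquad j=1,\dots,n. \tag{2.4}$$

The box grows with $\delta$, its bounds are right continuous in $\delta$, and it eventually equals $[l,u]$. Hence there is a least admissible value, which we denote by $\operatorname{err}(\pi)$.

### 2.3. Removing degeneracy

Put $K=\kappa+1$. For a small $\varepsilon>0$, replace $l_j,u_j,a_j$ by
$$l_j-K^j\varepsilon,\qquad u_j+K^j\varepsilon,\qquad a_j+K^j\varepsilon .$$
The problem remains feasible.

**Lemma 2.1.** *For all sufficiently small $\varepsilon>0$, the perturbed problem has the following properties.*

(i) *For every feasible $x$, the columns $A_j$ with $l_j<x_j<u_j$ span $\mathbb R^m$.*

(ii) *For every $\pi$, the columns $A_j$ with $\tau_j(\pi)=a_j$ are linearly independent.*

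**Proof.** If $z\ne0$ is an integer vector with entries of absolute value at most $\kappa$, then $\sum_jz_jK^j\ne0$, because its last nonzero term dominates.

If (i) fails, some elementary $y$ is orthogonal to all the columns in question. Then $d^{\mathsf T}y=\sum_j\tau_j(y)x_j$, and every $x_j$ with a nonzero coefficient is at a bound. If (ii) fails, Cramer's rule gives a dependence $z$ among the columns in question with integer entries bounded by $\kappa$, and $\sum_jz_ja_j=0$.

In either case $\varepsilon$ satisfies one of finitely many affine equations, each with a nonzero coefficient of $\varepsilon$. □

The algorithm keeps $\varepsilon$ as a symbol and decides each comparison as $\varepsilon\to0^+$. Every number it handles is a polynomial in $\varepsilon$ of degree at most two, so this costs a constant factor. If each random selection is regarded as a single step, there are only finitely many executions. They all agree with the executions for one sufficiently small real $\varepsilon$, which we use in the analysis. The output $(x,\pi)$ is affine in $\varepsilon$ and satisfies (2.3). These conditions are preserved in the limit, so setting $\varepsilon=0$ solves the original problem.

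In Subsection 2.4 and Section 3 the data are the perturbed data. Fix a pair $(x^*,\pi^*)$ satisfying (2.3), and put $\tau_j^*=\tau_j(\pi^*)$. Call $j$ *interior* if $l_j<x_j^*<u_j$. For interior $j$ we have $\tau_j^*=a_j+b_jx_j^*$, and therefore

$$g_j^+(t)<x_j^*<g_j^-(t')\qquad\text{whenever }t<\tau_j^*<t'. \tag{2.5}$$

### 2.4. Proximity of multipliers

**Lemma 2.2.** *Suppose that every elementary $y$ conforming to $z$ has an index $j$ with $\tau_j(y)\ne0$ and $|\tau_j(z)|\le\delta$. Then $\|z\|\le m\kappa\delta$.*

**Proof.** In (2.1), such an index for $y^i$ gives $\lambda_i\le\lambda_i|\tau_j(y^i)|\le|\tau_j(z)|\le\delta$. There are at most $m$ terms, and $\|y^i\|\le\kappa$. □

**Lemma 2.3.** *For every $\pi$,*
$$\operatorname{err}(\pi)\le\|\pi-\pi^*\|\le m\kappa\operatorname{err}(\pi).$$
*In particular, $\pi^*$ is the only minimizer of $\Psi$.*

**Proof.** The vector $x^*$ satisfies (2.4) for $\delta=\|\pi-\pi^*\|$. This proves the first inequality.

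For the second, let $\delta=\operatorname{err}(\pi)$, let $x$ solve $Ax=d$ in the box (2.4), and put $z=\pi^*-\pi$. Suppose that an elementary $y$ conforms to $z$, and that $|\tau_j(z)|>\delta$ whenever $\tau_j(y)\ne0$.

If $\tau_j(y)>0$, then $\tau_j(\pi)+\delta<\tau_j^*$, so $x_j\le x_j^*$. If $\tau_j(y)<0$, then similarly $x_j\ge x_j^*$. By Lemma 2.1(i), some interior $j$ has $\tau_j(y)\ne0$, and its inequality is strict by (2.5). Thus
$$0<\sum_j\tau_j(y)(x_j^*-x_j)=y^{\mathsf T}(Ax^*-Ax)=0 .$$
No such $y$ exists, and Lemma 2.2 applies. □

### 2.5. Deriving integer flows from continuous flows

Suppose that an instance of (*Flow*) has integer bounds and demands, and that $(x,\pi)$ satisfies (2.3) for the original data. Round each $x_j$ to a nearest integer $\bar x_j$. Then $\bar x_j$ minimizes $c_j(t)-\tau_j(\pi)t$ over the integers in $[l_j,u_j]$. For $b_j>0$ this follows from the symmetry of a parabola. For $b_j=0$, either $x_j$ is at a bound or the function is constant.

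Consequently every unit residual arc of $\bar x$ has nonnegative reduced cost. The total excess of $\bar x$ is at most $M/2$. The successive shortest path method for convex costs [2, Chapter 14] reaches an optimal integer flow in at most $M/2$ augmentations. This takes $M$ roundings and $O(M(M+N\log N))$ other operations.

## 3. A breakpoint search with $O(m\log(n/m)+\log\kappa)$ expected rounds

The search maintains a set $L$ of *live* breakpoints. For each breakpoint $(j,\beta)$ outside $L$, it has recorded a correct strict inequality, $\tau_j^*<\beta$ or $\tau_j^*>\beta$. The *slack* of $(j,\beta)$ is $|\tau_j^*-\beta|$. Slacks are unknown to the algorithm and do not depend on its random choices.

A variable is *settled* if neither of its breakpoints is live. For a settled $j$ we know an affine function $h_j$ with $x_j^*=h_j(\tau_j^*)$, namely $l_j$, $u_j$ or $(t-a_j)/b_j$. Its slope $h_j'$ is nonnegative, and is positive if $j$ is interior. Let $H_j$ be an antiderivative of $h_j$.

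### 3.1. The trial point of a basis

Associate the column $A_j$ with the breakpoint $(j,\beta)$. A *basis* of $L$ is a maximal subset with linearly independent columns. For a basis $T$, let $\theta(T)$ be the largest slack in $T$, with $\theta(\emptyset)=0$. The *trial point* of $T$ is the solution of

$$\min\Bigl\{\sum_{j\text{ settled}}H_j(\tau_j(p))-d^{\mathsf T}p\ \Bigm|\ \tau_j(p)=\beta\ \text{ for all }(j,\beta)\in T\Bigr\}. \tag{3.1}$$

Computing it amounts to solving one linear system.

**Lemma 3.1.** *Problem (3.1) has a unique solution $p$, and $\|p-\pi^*\|\le m\kappa\,\theta(T)$.*

**Proof.** Let $y\ne0$ be orthogonal to the columns of $T$. It is then orthogonal to the columns of all unsettled variables. By Lemma 2.1(i), some interior $j$ has $\tau_j(y)\ne0$. This $j$ is settled and has $h_j'>0$. The quadratic objective of (3.1) is therefore strictly convex on its nonempty affine feasible set, and has a unique minimizer.

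For the same $y$, optimality of $p$ and the equation $Ax^*=d$ give
$$\sum_{j\text{ settled}}\tau_j(y)h_j(\tau_j(p))=d^{\mathsf T}y=\sum_{j\text{ settled}}\tau_j(y)h_j(\tau_j^*).$$
With $z=\pi^*-p$, this says that $\sum_{j\text{ settled}}h_j'\,\tau_j(y)\tau_j(z)=0$. If $y$ conformed to $z$, all terms would be nonnegative and one would be positive.

Hence every elementary $y$ conforming to $z$ has $\tau_j(y)\ne0$ for some $(j,\beta)\in T$. For this index, $|\tau_j(z)|=|\tau_j^*-\beta|\le\theta(T)$. Apply Lemma 2.2. □

### 3.2. Estimating the error

We next estimate $\operatorname{err}(p)$ within the factor
$$\Lambda=2n\kappa .$$
Numerical bisection would not be strongly polynomial, since the error can have any order of magnitude.

First sort the number $0$ and the numbers $|\tau_j(p)-\beta|$, over all breakpoints. The largest of them is admissible. A binary search with $O(\log n)$ cut problems either shows that $\operatorname{err}(p)=0$ or finds consecutive values with
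$$\delta_0<\operatorname{err}(p)\le\delta_1 .$$

In the latter case, call the box (2.4) at $\delta_0$ the *base box*, and let $D$ denote its deficit. For $0\le s<\delta_1-\delta_0$, the box at $\delta_0+s$ is obtained by moving each bound outward by $s$ times a *rate*. Each bound of variable $j$ has rate $0$ or $1/b_j$.

For $y\in V$, let $W(y)$ be the sum of the rates of the bounds used by $y$, each multiplied by $|\tau_j(y)|$. Let $\operatorname{top}(y)$ be the largest of these rates, with $\operatorname{top}(0)=0$. By (2.2),

$$\operatorname{top}(y)/\kappa\le W(y)\le n\operatorname{top}(y). \tag{3.2}$$

Moving the bounds changes the deficit to $D(y)-sW(y)$. Therefore

$$\operatorname{err}(p)=\min\{\delta_1,\delta_0+s^*\},\qquad s^*=\max\Bigl\{\frac{D(y)}{W(y)}\Bigm| y\in V,\ D(y)>0\Bigr\}\in(0,\infty]. \tag{3.3}$$

For any given $s\geq 0$, one cut problem decides whether $s\ge s^*$. Another, with all bounds of positive rate removed, decides whether $s^*=\infty$. If so, $\operatorname{err}(p)=\delta_1$. Assume now that $s^*$ is finite.

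Let $\Omega$ be the set of distinct positive rates, so $|\Omega|\le n$. For $\omega\in\Omega$ define
$$R(\omega)=\frac1\omega\max\{D(y)\mid y\in V,\ \operatorname{top}(y)\le\omega\}.$$
This number is computed by one cut problem, with the bounds of rate greater than $\omega$ removed. Let $R^*=\max_\omega R(\omega)$. From (3.2),

$$R^*/n\le s^*\le\kappa R^*. \tag{3.4}$$

Computing every $R(\omega)$ would be too slow. Instead we examine a whole subset $I\subseteq\Omega$ with a single cut problem.

**Procedure Test**$(I,s)$

Step 1: Round each positive rate up to the nearest member of $I$. If there is no such member, remove the corresponding bound from the base box.

Step 2: Move each remaining bound outward by $\kappa s$ times its rounded rate. Solve the cut problem for the resulting box.

Step 3: If the maximum deficit is zero, *pass*. Otherwise return the largest rounded rate $\omega$ used by the maximizer.

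**Lemma 3.2.** *Let $s\ge0$. If the test returns $\omega$, then $\omega\in I$ and $R(\omega)>s$. If it passes, then $R(\omega)\le\Lambda s$ for every $\omega\in I$.*

**Proof.** Suppose that the maximizer $y$ has positive deficit in the new box. It uses no removed bound, and $D(y)>0$. Since $s^*$ is finite, $y$ uses a bound of positive rate. Hence $\omega\in I$ and $\operatorname{top}(y)\le\omega$. By (2.2), moving a bound of rounded rate $\omega$ used by $y$ lowers its deficit by at least $s\omega$. Thus $D(y)>s\omega$ and $R(\omega)>s$.

Suppose that the test passes. Let $\omega\in I$, and let $y\in V$ have $\operatorname{top}(y)\le\omega$. All bounds used by $y$ remain, with rounded rates at most $\omega$. Its deficit has fallen by at most $n\kappa s\omega$ and is now nonpositive. Hence $D(y)\le\Lambda s\omega$. □

**Procedure Ratio**

Step 0: {sampling} Set $k\leftarrow\lceil\log_2n\rceil$, $I_0\leftarrow\Omega$ and $s\leftarrow0$. For $i=1,\dots,k$, form $I_i$ by keeping each member of $I_{i-1}$ independently with probability $1/2$.

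Step 1: For $i=k,k-1,\dots,0$, do the following.

- While **Test**$(I_i,s)$ returns a rate $\omega$, set $s\leftarrow R(\omega)$.
- When the test passes, set $s\leftarrow\Lambda s$.

Step 2: {removing the overshoot} Set $s\leftarrow\kappa s$. While $s/\Lambda\ge s^*$, set $s\leftarrow s/\Lambda$. Return $s$.

**Lemma 3.3.** *Given $p$, one can compute $\delta$ with*
$$\operatorname{err}(p)\le\delta\le\Lambda\operatorname{err}(p)$$
*using, in expectation, $O(\log n)$ cut problems and $O(n\log n)$ other operations.*

**Proof.** Only the case $\operatorname{err}(p)>0$, $s^*<\infty$ remains. By Lemma 3.2 and induction, stage $i$ of Step 1 ends with
$$\max_{\omega\in I_i}R(\omega)\le s\le\Lambda^{k-i+1}R^*,$$
where an empty maximum is zero. By (3.4), the loop in Step 2 starts with $s^*\le s\le\Lambda^{k+2}s^*$. It ends after at most $k+3$ cut problems with $s^*\le s<\Lambda s^*$. By (3.3), $\delta=\min\{\delta_1,\delta_0+s\}$ has the required property.

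It remains to count the iterations in Step 1. The value $s$ increases whenever a rate is returned, so the returned rates are distinct. At stage $k$ their expected number is at most $\mathbb E|I_k|\le1$.

At a stage $i<k$, every returned rate has a larger value of $R$ than every member of $I_{i+1}$. Condition on $I_i$ and list its members by decreasing $R$. The returned rates lie in the initial run of members omitted from $I_{i+1}$. This run has expected length at most $\sum_{t\ge1}2^{-t}=1$. Each stage thus needs $O(1)$ cut problems in expectation. Once the rates are sorted, each box is constructed in $O(n)$ operations. □

### 3.3. Refinement on a grid

Suppose that $\delta>0$ and $\operatorname{err}(p)\le\delta$. Put

$$\eta=\frac{\delta}{4\Lambda(m\kappa)^2},\qquad U=5\Lambda(m\kappa)^3 . \tag{3.5}$$

Let $F_j$ be the piecewise linear function that interpolates $t\mapsto\psi_j(\tau_j(p)+\eta t)$ at the integers. The *grid problem* is

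$$\min_{y\in\mathbb R^m}\ \sum_jF_j(\tau_j(y))-\eta\,d^{\mathsf T}y . \tag{3.6}$$

**Lemma 3.4.** *The grid problem has a minimizer. Every minimizer $y$ satisfies $\|y\|\le U$, and $q=p+\eta y$ satisfies $\|q-\pi^*\|\le m\kappa\eta$.*

**Proof.** The convex function $\Psi$ has a unique minimizer, so its level sets are bounded. The objective of (3.6) is at least $\Psi(p+\eta y)+d^{\mathsf T}p$. It therefore attains its minimum.

At a minimizer there is an $x$ with $Ax=d$ and $\eta x_j\in\partial F_j(\tau_j(y))$. Each $x_j$ is a convex combination of secant slopes of $\psi_j$ over intervals contained in $[\tau_j(q)-\eta,\tau_j(q)+\eta]$. Thus $\eta$ is admissible for $q$, and Lemma 2.3 gives $\|q-\pi^*\|\le m\kappa\eta$. The same lemma gives $\|p-\pi^*\|\le m\kappa\delta$. Hence $\|y\|\le m\kappa(1+\delta/\eta)\le U$. □

The range $U$ does not depend on the costs, bounds or demands.

### 3.4. The main algorithm

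For a set $T$ of breakpoints with independent columns, let $\operatorname{ind}(T)$ be the index of the lattice generated by these columns in $\mathbb Z^m\cap\operatorname{span}(T)$. The *weight* of $T$ is $\operatorname{ind}(T)^2$, and the empty set has weight 1. If $|T|=m$, the weight is the squared determinant. In a network every weight is 1, by total unimodularity.

**Algorithm Random-Basis**

Step 0: {initialization} Perturb the data as in Subsection 2.3. Let $L$ consist of all $2n$ breakpoints.

Step 1: {pivot} Choose a basis $T$ of $L$ with probability proportional to its weight. Compute its trial point $p$.

Step 2: {error} Compute $\delta$ as in Lemma 3.3. If $\delta=0$, go to Step 5.

Step 3: {refinement} Solve the grid problem and obtain $q$. Set $\gamma\leftarrow m\kappa\eta$.

Step 4: {pruning} Delete from $L$ every $(j,\beta)$ with $|\tau_j(q)-\beta|>\gamma$. Record that $\tau_j^*$ lies on the same side of $\beta$ as $\tau_j(q)$. Go to Step 1.

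Step 5: {output} Whenever $\partial\psi_j(\tau_j(p))$ is a single point, set $x_j$ to that point. Determine the other variables from $Ax=d$. Set $\varepsilon=0$ and return $(x,p)$.

A *round* starts with each execution of Step 1.

**Lemma 3.5.** *The inequalities recorded in Step 4 are correct. In a round that reaches Step 4, every live breakpoint of slack at least $\theta(T)$ is deleted.*

**Proof.** Lemma 3.4 gives $|\tau_j(q)-\tau_j^*|\le\gamma$ for all $j$, which proves the first statement. By Lemmas 3.3, 2.3 and 3.1,
$$0<\delta\le\Lambda\|p-\pi^*\|\le\Lambda m\kappa\,\theta(T).$$
By (3.5), $0<\gamma\le\theta(T)/4$. A breakpoint $(j,\beta)$ of slack at least $\theta(T)$ therefore has $|\tau_j(q)-\beta|\ge3\gamma>\gamma$. □

**Theorem 3.6.** *Algorithm* **Random-Basis** *returns an optimal solution of every feasible instance of (QP). It performs at most $2n+1$ rounds, and the expected number of rounds is $O(m\log(n/m)+\log\kappa)$.*

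**Proof.** In a round that reaches Step 4 we have $\theta(T)>0$, and a member of $T$ is deleted. This gives the worst-case bound.

At Step 5, $\operatorname{err}(p)=0$, so some $x$ satisfies (2.3) with $\pi=p$. The set $\partial\psi_j(\tau_j(p))$ is a single point unless $b_j=0$ and $\tau_j(p)=a_j$. The exceptional columns are independent by Lemma 2.1(ii). Step 5 therefore recovers this $x$.

Let $Z(L)\ge1$ be the total weight of the bases of $L$. We claim that deleting a breakpoint $e$ never increases $Z$. If the rank is unchanged, the new bases are some of the old ones. If the rank drops, every old basis $T$ contains $e$, and the new bases are the sets $T-e$. Extend a lattice basis of $\mathbb Z^m\cap\operatorname{span}(T-e)$ to one of $\mathbb Z^m\cap\operatorname{span}(T)$. In these coordinates the matrix of $T$ is integer and block triangular. Hence $\operatorname{ind}(T)$ is a positive integer multiple of $\operatorname{ind}(T-e)$, which proves the claim.

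Call a round *good* if the bases $T'$ of $L$ with $\theta(T')<\theta(T)$ have total weight at most $Z(L)/2$. Order the bases by $\theta$. The round is good whenever $T$ is at or before the weighted median. Whatever the previous history, a round is thus good with probability at least $1/2$.

Consider a good round other than the last. If the rank of $L$ does not drop, then by Lemma 3.5 every surviving basis $T'$ has $\theta(T')<\theta(T)$. So either the rank drops or $Z$ falls by a factor of at least two. Initially $Z\le\binom{2n}{m}\kappa^2$. The number of good rounds is therefore at most
$$G=1+m+\log_2\Bigl(\tbinom{2n}{m}\kappa^2\Bigr).$$

For each $t$, the probability that round $t$ takes place and is good is at least half the probability that it takes place. Summing over $t$ bounds the expected number of rounds by $2G$. Finally, $\binom{2n}{m}\le(2en/m)^m$. □

Only $L$ and the recorded sides pass from one round to the next. All numbers in a round are recomputed from the input. To bound encoding lengths, it is enough to examine a single round.

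## 4. An $O(N^2M\log^3N)$ algorithm for (*Flow*)

We use four known results.

- **Minimum cut** [14]. A minimum cut can be found in $O(NM\log(N^2/M))$ operations, for arbitrary capacities.
- **Integer dual network flow** [1]. Let $F_j$ and $B_v$ be convex functions that can be evaluated in constant time. Then
$$\sum_{j=(v,w)}F_j(y_w-y_v)+\sum_vB_v(y_v)$$
can be minimized over integer vectors, subject to integer bounds of absolute value at most $U'$, in $O(NM\log(N^2/M)\log(NU'))$ operations. The count does not depend on the function values.
- **Random spanning trees** [3–5]. The first-entrance edges of a random walk on a connected multigraph form a uniformly random spanning tree. The expected length of the walk is at most twice the product of the numbers of nodes and edges.
- **Conjugate gradients** [16]. In exact arithmetic, a positive definite system of order $k$ is solved in at most $k$ iterations. Each takes one matrix–vector product and $O(k)$ other operations.

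The first two algorithms apply only linear operations and comparisons to capacities and function values. They are therefore compatible with the symbolic $\varepsilon$.

**Theorem 4.1.** *On a network without parallel arcs, (Flow) is solved exactly by a Las Vegas algorithm in*
$$O\bigl(N^2M\log(N^2/M)\log(M/N)\log N\bigr)$$
*expected operations, on numbers of polynomial encoding length. If the bounds and demands are integers, an optimal integer flow is found within the same bound, with $M$ additional roundings.*

**Proof.** We implement one round of Algorithm **Random-Basis**.

*The basis.* Regard each live breakpoint as an undirected copy of its arc. The bases are the maximal forests of this multigraph, which has at most $2M$ edges. A random walk in each component produces a uniform basis in $O(NM)$ expected operations.

*The trial point.* The equations in (3.1) fix the potentials in each component up to an additive constant. The constant of the root's component is fixed as well. The other constants satisfy a weighted Laplacian system of order less than $N$ with $O(M)$ nonzero entries. It is positive definite by the proof of Lemma 3.1, and its matrix does not involve $\varepsilon$. Apply conjugate gradients separately to the two coefficients of the right-hand side. This takes $O(NM)$ operations.

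*The error.* For a set $S$ of nodes, let $y_S$ be its indicator vector, shifted by a constant so that it vanishes at the root. Then $\tau_j(y_S)$ is $1$ on arcs entering $S$, $-1$ on arcs leaving $S$, and $0$ elsewhere. These vectors form a test set. Assign the root the demand that makes all demands sum to zero. Then
$$D(y_S)=d(S)-\sum_{j\text{ entering }S}\overline x_j+\sum_{j\text{ leaving }S}\underline x_j .$$
Maximizing this expression is the usual minimum cut computation for testing the feasibility of a flow. By Lemma 3.3, Step 2 takes $O(NM\log(N^2/M)\log N)$ expected operations.

*The grid problem.* The objective of (3.6) is linear on each cell
$$\{y\mid k_j\le\tau_j(y)\le k_j+1\text{ for all }j\},\qquad k\in\mathbb Z^M .$$
These cells have integer vertices, so some minimizer is integer. By Lemma 3.4 its entries have absolute value at most $NU$, where $U=O(MN^3)$. Each $F_j$ is evaluated at an integer in constant time. The algorithm of [1] thus solves (3.6) in $O(NM\log(N^2/M)\log N)$ operations.

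Pruning takes $O(M)$ operations. So does Step 5, since the exceptional arcs form a forest. Conditional on any history, a round has expected cost $O(NM\log(N^2/M)\log N)$. By Theorem 3.6 the expected number of rounds is $O(N\log(M/N))$. The operation bound follows.

Consider the encoding lengths in a round. For a system $Bz=r$ started at zero, each conjugate gradient iterate minimizes the associated quadratic over $\operatorname{span}(r,Br,\dots,B^ir)$ for some $i<N$. It has polynomial length by Cramer's rule. The same then holds for the residuals $r_i$, for the search directions $(r_i^{\mathsf T}r_i)\sum_{h\le i}r_h/(r_h^{\mathsf T}r_h)$, and for the step lengths.

Each nonzero value of $s$ in Procedure **Ratio** is some $R(\omega)$ times a power of $\Lambda$ with exponent $O(\log M)$ in absolute value. Hence $\delta$ and $\eta$ have polynomial length. Within a call to [14] or [1], the capacities or function values have a common denominator of polynomial length, and their magnitudes have polynomial length. So do the numbers computed by these algorithms.

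The integer solution is obtained as in Subsection 2.5. Since $M\le N^2$, this adds $O(N^2M)$ operations. □

**Corollary 4.2.** *Allow parallel arcs and convex piecewise quadratic costs on bounded intervals, with $M$ pieces in total. The continuous flow problem is solvable exactly in $O(N^2M\log^4M)$ expected operations.*

**Proof.** Replace each piece by a parallel arc. By convexity, the pieces of an original arc can be filled in order without increasing the cost, so the problems are equivalent. In the cut and grid problems, merge arcs with the same endpoints. After sorting its breakpoints, a merged function can be evaluated in $O(\log M)$ operations. The proof of Theorem 4.1 applies with this extra factor. □

**Remark 4.3.** Infinite bounds can be allowed in Theorem 4.1 when an optimum exists. Compute a feasible flow $x^0$. Let $B$ bound the absolute values of its entries and of all finite bounds. Let $b_{\min}$ be the least positive $b_j$, and put
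$$\Gamma=2B+\sum_j(|a_j|+b_jB)/b_{\min},$$
omitting the sum if $b=0$. Take an optimal $x$ nearest to $x^0$ in the $\ell_1$ norm. Decompose $x-x^0$, without cancellation, into at most $M$ cycle flows, and consider one of value $\lambda$.

If the cycle meets a finite bound in its direction of travel, then $\lambda\le2B$. If it contains an arc with $b_j>0$, the derivative of the cost along it at $x$ is at least $\lambda b_{\min}-\sum_j(|a_j|+b_jB)$. This derivative is nonpositive, so $\lambda\le\Gamma$. Otherwise the cycle is a feasible ray of linear cost. That cost is nonnegative, and removing the cycle would give a nearer optimum. We may therefore impose $|x_j-x_j^0|\le M\Gamma+1$. These bounds are slack at an optimum, so the multipliers obtained are also valid for the original problem.

## 5. An algorithm for (*QP*) that is nearly linear in the number of variables

Suppose that the entries of $A$ have absolute value at most $\alpha$, and take $\kappa=(m\alpha)^m$. The cut and grid problems have only $m$ variables. Their objectives may have arbitrary slopes, but break only along hyperplanes with small integer coefficients. The following lemma combines two standard tools to handle such functions.

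**Lemma 5.1.** *Let $\Phi$ be convex on a nonempty polytope $Q\subset\mathbb R^m$, and affine on each cell of a finite hyperplane arrangement. Suppose that these hyperplanes and the inequalities of $Q$ have integer coefficients of absolute value at most $H$. Suppose that a query at a rational point returns either a violated inequality of $Q$, or the value and a subgradient of $\Phi$. Then a minimizer can be found with $\mathrm{poly}(m,\log H)$ queries and other operations.*

**Proof.** The set $Q^*$ of minimizers is a polytope. Each of its vertices is determined by $m$ of the given hyperplanes and inequalities, and so has encoding length $\mathrm{poly}(m,\log H)$. By [15, Theorem 6.4.1], a point of such a polytope can be found in oracle-polynomial time from a strong separation oracle.

We answer the oracle calls as follows. At $y\notin Q$, return a violated inequality. At $y\in Q$, record $y$ and obtain a subgradient $g$. If $g=0$, stop. Otherwise apply the algorithm of Frank and Tardos [12]. Given an integer $J$, it uses $\mathrm{poly}(m,\log J)$ operations to produce an integer vector $\bar g$ of length $\mathrm{poly}(m,\log J)$ such that
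$$\operatorname{sign}(\bar g^{\mathsf T}z)=\operatorname{sign}(g^{\mathsf T}z)\qquad\text{for all integer }z\text{ with }\textstyle\sum_i|z_i|<J.$$
Choose $J$ so that, for every vertex $v$ of $Q^*$, a positive multiple of $v-y$ is such a vector $z$. It suffices to take $\log J$ polynomial in $m$, $\log H$ and the length of $y$. Return $\bar g$.

If $y\in Q\setminus Q^*$, then $g^{\mathsf T}(v-y)\le\Phi(v)-\Phi(y)<0$ for each vertex $v$ of $Q^*$. In that case $\bar g$ is a valid separator. Run the algorithm of [15] for its allotted number of steps. Either some recorded point belongs to $Q^*$, or all answers are valid and the output belongs to $Q^*$. Return the best feasible point among the recorded points and the output. □

The algorithm of [12] needs only the signs of rational linear forms in $g$, so it too is compatible with the symbolic $\varepsilon$.

**Theorem 5.2.** *If $A$ is an integer matrix with entries of absolute value at most $\alpha$, then (QP) is solved exactly by a Las Vegas algorithm in*
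$$n\cdot\mathrm{poly}(m,\log\alpha,\log n)$$
*expected operations, on numbers of polynomial encoding length.*

**Proof.** By Theorem 3.6 the expected number of rounds is $O(m\log(n\alpha))$. It suffices to carry out each subproblem within the stated bound.

*The basis.* Let the live columns have rank $k$, and let $C$ consist of $k$ independent rows of their matrix. The weights of the bases are proportional to $\det(C_T)^2$. This distribution is sampled by the sequential algorithm for determinantal projection processes [19]. That algorithm picks $k$ columns in turn. Each is chosen with probability proportional to its squared distance from the span of the previous choices, in the inner product given by $(CC^{\mathsf T})^{-1}$. The probabilities are rational, and the expected work is $O(nm^3)$.

*The linear systems.* The systems in (3.1) and Step 5 are formed and solved in $O(nm^2)$ operations.

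*The cut problem.* The hyperplanes $\tau_j(y)=0$ divide $\{y\mid\|y\|\le1\}$ into cells. Let $V$ be the set of their vertices. Each vertex solves $m$ independent equations $\tau_j(y)\in\{0,\pm1\}$, so (2.2) follows from Cramer's rule. The set $V$ contains $0$ and all normalized elementary vectors. It is thus a test set.

Apply Lemma 5.1 to $-D$ on $\{y\mid\|y\|\le1\}$, with sign constraints that forbid the use of infinite bounds. A query costs $O(nm)$ operations. Since $D$ is linear on each cell, at most $m$ ratio tests move the resulting maximizer to a maximizing vertex.

*The grid problem.* Apply Lemma 5.1 to (3.6) on $\{y\mid\|y\|\le U\}$, which contains all minimizers by Lemma 3.4. The objective breaks only where some $\tau_j(y)$ is an integer, and $\log U=O(\log n+m\log(m\alpha))$. A query locates each $\tau_j(y)$ between consecutive integers by binary search. It costs $O(n(m+\log U))$ operations.

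Gaussian elimination and the algorithms of [12, 15] keep encoding lengths polynomial. The values in Procedure **Ratio** are bounded as in Theorem 4.1. Since no computed numbers pass between rounds, the same bound holds throughout. □

For combinatorial constraints, where $\alpha=1$, this is a strongly polynomial algorithm with $n\cdot\mathrm{poly}(m,\log n)$ expected operations.

## 6. Concluding remarks

With a single equation $\sum_jx_j=B$, a basis is one breakpoint, and Algorithm **Random-Basis** is a randomized search of the kind used for simple resource allocation. The same search extends to many equations once progress is measured by the number of bases. The expected number of rounds then depends only logarithmically on the number of variables.

Two questions remain open here. The first is whether the same bounds can be attained deterministically. Randomness enters both in the choice of the basis and in Procedure **Ratio**. The second concerns sparse networks, where our bound exceeds Orlin's bound for linear costs by a factor of about $N$. A better bound would have to share work between rounds, or speed up both the flow computations and the exact solution of Laplacian systems.

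## References

[1] R.K. Ahuja, D.S. Hochbaum and J.B. Orlin, "Solving the convex cost integer dual network flow problem," *Management Science* 49 (2003) 950–964.

[2] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, NJ, 1993).

[3] D.J. Aldous, "The random walk construction of uniform spanning trees and uniform labelled trees," *SIAM Journal on Discrete Mathematics* 3 (1990) 450–465.

[4] R. Aleliunas, R.M. Karp, R.J. Lipton, L. Lovász and C. Rackoff, "Random walks, universal traversal sequences, and the complexity of maze problems," in: *Proceedings of the 20th IEEE Symposium on Foundations of Computer Science* (1979) pp. 218–223.

[5] A. Broder, "Generating random spanning trees," in: *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science* (1989) pp. 442–447.

[6] P. Brucker, "An $O(n)$ algorithm for quadratic knapsack problems," *Operations Research Letters* 3 (1984) 163–166.

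[7] T.M. Chan, "Geometric applications of a randomized optimization technique," *Discrete and Computational Geometry* 22 (1999) 547–567.

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in: *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022) pp. 612–623.

[9] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995) 488–499.

[10] S. Cosares and D.S. Hochbaum, "Strongly polynomial algorithms for the quadratic transportation problem with a fixed number of sources," *Mathematics of Operations Research* 19 (1994) 94–111.

[11] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[12] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49–65.

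[13] Z. Galil and É. Tardos, "An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm," *Journal of the ACM* 35 (1988) 374–386.

[14] A.V. Goldberg and R.E. Tarjan, "A new approach to the maximum-flow problem," *Journal of the ACM* 35 (1988) 921–940.

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[16] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards* 49 (1952) 409–436.

[17] D.S. Hochbaum and S.-P. Hong, "About strongly polynomial time algorithms for quadratic optimization over submodular constraints," *Mathematical Programming* 69 (1995) 269–309.

[18] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

[19] J.B. Hough, M. Krishnapur, Y. Peres and B. Virág, "Determinantal processes and independence," *Probability Surveys* 3 (2006) 206–229.

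[20] N. Megiddo and A. Tamir, "Linear time algorithms for some separable quadratic programming problems," *Operations Research Letters* 13 (1993) 203–211.

[21] J.B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Operations Research* 41 (1993) 338–350.

[22] A. Tamir, "A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks," *Mathematical Programming* 59 (1993) 117–132.

[23] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[24] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing* 45 (2016) 1729–1761.
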